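\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\NP}{\textsf{NP}}
\newcommand{\coNP}{\textsf{coNP}}

\title{Checking Inductivity of Half Spaces:\\
A Short Proof of \coNP-Completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A half space is inductive for a transition of a Petri net if no firing of the
transition leads out of it. Chini and Furbach proved that checking this
property is \coNP-complete when numbers are encoded in binary.

We give a shorter, self-contained proof. Membership rests on the fact that an
additive monoid of integers containing both signs is a group. This replaces the
syzygies and the analysis of a dynamic programming algorithm in the original
argument. Hardness follows by adding two places to an instance of unbounded
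subset sum, without greatest common divisors or B\'ezout coefficients. The
reduction also shows that the problem remains hard when the transition only
moves one token from one place to another.
\end{abstract}

\section{Introduction}

To show that a concurrent system avoids an unsafe state, it suffices to find a
set of states that contains the initial state, omits the unsafe one, and is
closed under the steps of the system. For Petri nets, natural candidates are
the sets of markings $m$ defined by one linear inequality $k\cdot m\ge c$.
Those that are closed under firing are known as \emph{inductive half spaces}
(IHS). Before a candidate can serve as a proof of safety, its closure has to be
checked for each transition.

Chini and Furbach~\cite[Theorem~6]{CF} determined the cost of this check: for
binary input, it is \coNP-complete. Their upper bound has several stages. They
set aside three classes of trivial half spaces and use syzygies to deal with
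vectors $k$ that have entries of both signs. For the remaining case, they give
a dynamic programming algorithm, prove it correct and complete, and bound the
size of a counterexample by the length of its runs. Their lower bound is a
reduction from unbounded subset sum. It discards targets that are not divisible
by the greatest common divisor of the weights, and builds a transition from the
B\'ezout coefficients returned by the extended Euclidean algorithm.

Our contribution is a proof of the same theorem that avoids these
constructions. As in~\cite{CF}, we view a violation of inductivity as a value
$k\cdot x$, with $x\in\N^n$, that lies in a certain interval. The proof then
consists of three observations.
\begin{itemize}
\item If $k$ has entries of both signs, the values $k\cdot x$ form a group. The
length of the interval belongs to this group, so the interval is hit whenever
it is non-empty.
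\item Otherwise, nothing cancels in $k\cdot x$, and the interval itself bounds
the relevant entries of $x$.
\item A transition that moves a token from a place of weight $d+2$ to a place
of weight $d+1$ gives an interval of length one, which we position at $d$. Both
weights are too large to help in reaching $d$.
\end{itemize}
The first two observations give membership and the third gives hardness. The
first also reproves the structure theorem~\cite[Theorem~3]{CF}. The third makes
the lower bound slightly stronger, since the transition has just two arcs, both
of weight one.

\paragraph{Related Work}
Sankaranarayanan, Sipma, and Manna~\cite{SSM} generate linear invariants of
Petri nets by constraint solving. Triebel and S\"urmeli~\cite{TS} study IHS
under the name of stable inequalities and relate them to classical invariants
such as traps. The closest work is~\cite{CF}, which answers their question
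about the complexity of the check. From it we take the interval criterion, the
distinction by the signs of $k$, and the choice of unbounded subset sum as the
source problem. We prove every statement of~\cite{CF} that we need.

The group property of integer monoids with both signs is a textbook fact of
semigroup theory, see for example~\cite{Gilmer}. Membership in \coNP{} could
also be derived from the general bounds on solutions of integer
programs~\cite{BT,Papadimitriou}, but we do not use these. The \NP-hardness of
unbounded subset sum is due to Lueker~\cite{Lueker}, see also~\cite{GJ}. Our
reduction starts from this fact, as does the one in~\cite{CF}. For
completeness, the appendix derives it from Karp's exact cover
problem~\cite{Karp} by a standard Chinese remainder encoding. A related
encoding by reciprocals of primes appears in work of Wojtczak~\cite{Wojtczak}.

\paragraph{Outline}
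Section~\ref{sec:prelim} fixes the notation and states the interval criterion.
Section~\ref{sec:mixed} treats vectors with entries of both signs. The
completeness theorem is proved in Section~\ref{sec:checking}.

\section{Petri Nets and Inductivity}\label{sec:prelim}

We recall the definitions and turn inductivity into a question about integers.
Throughout, $\N$ contains $0$ and vectors are compared componentwise.

\paragraph{Petri Nets}
A \emph{Petri net} has places $p_1,\dots,p_n$ and finitely many transitions. A
transition $t$ is given by vectors $t^-,t^+\in\N^n$, which list the weights of
its incoming and outgoing arcs. Its effect is $t^\Delta=t^+-t^-$. A
\emph{marking} $m\in\N^n$ \emph{enables} $t$ if $m\ge t^-$, and \emph{firing}
$t$ then leads to $m+t^\Delta$.

\paragraph{(Inductive) Half Spaces}
A \emph{half space} is a pair $(k,c)$ with $k\in\Z^n$ and $c\in\Z$. We call
$k(i)$ the \emph{weight} of place $p_i$. The half space is
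\emph{$t$-inductive} if every marking $m$ that enables $t$ and satisfies
$k\cdot m\ge c$ also satisfies $k\cdot(m+t^\Delta)\ge c$. The problem of
\emph{checking $t$-inductivity} is to decide this property, given $t^-$, $t^+$,
$k$, and $c$ in binary.

The firings of $t$ are exactly the steps from $t^-+x$ to $t^++x$ with
$x\in\N^n$. Such a step leaves the half space if and only if
$k\cdot(t^-+x)\ge c$ and $k\cdot(t^++x)<c$, that is,
\begin{equation}\label{eq:witness}
  c-k\cdot t^- \;\le\; k\cdot x \;<\; c-k\cdot t^+ .
\end{equation}
We call a solution $x\in\N^n$ of~\eqref{eq:witness} a \emph{witness}. Thus
$(k,c)$ is $t$-inductive if and only if there is no witness. This is the
criterion of~\cite[Theorem~1]{CF}.

\paragraph{Example}
The running example of~\cite{CF} has $t^-=(2,1)$, $t^+=(1,2)$, and $k=(3,2)$.
Here \eqref{eq:witness} reads $k\cdot x=c-8$. The values of $k\cdot x$ are the
natural numbers other than $1$. So $(k,9)$ is $t$-inductive, while $(k,8)$ has
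the witness $x=0$.

\section{Mixed Half Spaces}\label{sec:mixed}

Call $k$ \emph{mixed} if it has a positive and a negative entry. For such a
vector, the terms of $k\cdot x$ can cancel, so~\eqref{eq:witness} does not
bound $x$. The next lemma shows that in this case there is no need to search
for a witness.

\begin{lemma}\label{lem:mixed}
Let $k$ be mixed. Then $(k,c)$ is $t$-inductive if and only if
$k\cdot t^\Delta\ge 0$.
\end{lemma}

\begin{proof}
Put $\delta=k\cdot t^- - k\cdot t^+=-k\cdot t^\Delta$. If $\delta\le 0$, the
interval in~\eqref{eq:witness} is empty and there is no witness. Let
$\delta>0$, so that the interval consists of $\delta$ consecutive integers.

The set $S=\{k\cdot x\mid x\in\N^n\}$ contains $0$ and the entries of $k$, and
it is closed under addition. Given a non-zero $s\in S$, choose an entry $a$ of
$k$ of the opposite sign. Then
\[
  -s=(|a|-1)\,s+|s|\,a\in S .
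\]
Hence $S$ is a subgroup of $\Z$. It contains $k\cdot t^-$ and $k\cdot t^+$, and
therefore every multiple of $\delta$. One of these multiples lies in the
interval, so there is a witness. \qed
\end{proof}

In particular, a $t$-inductive half space with $k\cdot t^\Delta<0$ satisfies
$k\ge 0$ or $k\le 0$. This is~\cite[Theorem~3]{CF}.

\section{Checking Inductivity}\label{sec:checking}

We can now prove the theorem of Chini and Furbach, together with a restriction
on the hard instances.

\begin{theorem}\label{thm:main}
Checking $t$-inductivity of a half space $(k,c)$, with numbers encoded in
binary, is \coNP-complete. It remains \coNP-hard if $k\ge 0$ and $t$ is the
only transition of the net, with one incoming and one outgoing arc, both of
weight one.
\end{theorem}

The lower bound uses the \NP-hard \emph{unbounded subset sum problem} (USSP):
given $w\in\N^n$ and $d\in\N$ in binary, decide whether $w\cdot x=d$ for some
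$x\in\N^n$. Its hardness is proved in Appendix~\ref{app:ussp}.

\begin{proof}
\emph{Membership.} We show that non-inductivity is in \NP. If $k$ is mixed,
Lemma~\ref{lem:mixed} decides it in polynomial time. Otherwise, let $x$ be a
witness. We may set $x(i)=0$ wherever $k(i)=0$. The non-zero terms of
$k\cdot x$ all have the same sign, so for every $i$ we have
\[
  x(i)\;\le\;|k\cdot x|\;\le\;
  \max\bigl\{\,|c-k\cdot t^-|,\ |c-k\cdot t^+|\,\bigr\}.
\]
Hence $x$ has polynomial bit size. We guess it and test~\eqref{eq:witness}.

\smallskip\noindent
\emph{Hardness.} Let $(w,d)$ be an instance of USSP with $w\in\N^n$. Take a net
with $n+2$ places whose only transition $t$ moves one token from $p_{n+1}$ to
$p_{n+2}$, and set
\[
  k=\bigl(w(1),\dots,w(n),\ d+2,\ d+1\bigr),\qquad c=2d+2 .
\]
This takes polynomial time. Since $k\cdot t^-=d+2$ and $k\cdot t^+=d+1$,
condition~\eqref{eq:witness} reads $k\cdot x=d$. As $k\ge 0$ and its last two
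entries exceed $d$, a solution $x\in\N^{n+2}$ must vanish on the last two
places. The witnesses are therefore exactly the solutions of the USSP instance,
padded with two zeros. So $(k,c)$ fails to be $t$-inductive if and only if
$(w,d)$ is a yes-instance. \qed
\end{proof}

\paragraph{Example}
Let $w=(3,5)$. For $d=8$, the reduction yields $k=(3,5,10,9)$ and $c=18$. The
solution $8=3+5$ corresponds to the step from $(1,1,1,0)$ to $(1,1,0,1)$, which
lowers $k\cdot m$ from $18$ to $17$. For $d=7$ there is no solution, and the
half space with $k=(3,5,9,8)$ and $c=16$ is $t$-inductive.

\section{Conclusion and Outlook}

We proved that checking $t$-inductivity is \coNP-complete for binary input. For
mixed vectors, the check is a sign test. For all other vectors, a witness can
be chosen no larger than the bounds of the interval it has to hit. Two
additional places suffice to express unbounded subset sum.

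The argument concerns only the check of a given half space. It does not address
the synthesis procedure of~\cite{CF}, or the question raised there of whether
the existence of an IHS separating two given markings is decidable.

\appendix

\section{Hardness of Unbounded Subset Sum}\label{app:ussp}

The following lemma is classical~\cite{Lueker}. We prove it from the
\emph{exact cover problem}, which is \NP-complete~\cite{Karp}: given subsets
$A_1,\dots,A_n$ of $\{1,\dots,u\}$, decide whether some subfamily contains each
element exactly once. The moduli in the proof are those of G\"odel's
$\beta$-function.

\begin{lemma}
USSP, with numbers encoded in binary, is \NP-hard.
\end{lemma}

\begin{proof}
The numbers $q_j=1+j\cdot u!$ for $1\le j\le u$ are pairwise coprime. Indeed, a
prime dividing $q_j$ and $q_\ell$ with $j<\ell$ divides $(\ell-j)\,u!$, hence
divides $u!$, and hence divides $1$. Set
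\[
  g_j=\prod_{\ell\ne j}q_\ell,\qquad
  w(i)=\sum_{j\in A_i}g_j,\qquad
  d=\sum_{j=1}^{u}g_j .
\]
These numbers have $O(u^2\log u)$ bits and are computable in polynomial time.
Note that $q_j$ divides $g_\ell$ exactly when $\ell\ne j$, so $q_j$ does not
divide $d$.

The characteristic vector $x$ of an exact cover satisfies $w\cdot x=d$.
Conversely, let $w\cdot x=d$ with $x\in\N^n$, and put
$y_j=\sum_{i:\,j\in A_i}x(i)$. Then $\sum_j y_jg_j=d$. No $y_j$ is zero, since
otherwise $q_j$ would divide $d$. As $\sum_j y_jg_j=\sum_j g_j$ and all $g_j$
are positive, every $y_j$ equals $1$. So the sets $A_i$ with $x(i)>0$ form an
exact cover. \qed
\end{proof}

\end{document}
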